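# On a Minimum Principle Proof of the Convergence of a Gradient Method for Barrier Functionals in Elasticity and Grid Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given of the theorem of Garanzha and Kaporin on gradient descent for barrier functionals on a fixed simplicial grid. The cell energy is assumed to be nonnegative, to have closed sublevel sets, and to be twice continuously differentiable where finite, with its Hessian bounded above by a nondecreasing function of the energy. From any feasible start, the iterates remain feasible and the gradient tends to zero. The original step sizes and rate estimate are retained, with the grid constant understood to include the cell volumes. Feasibility and decrease are obtained together from the second derivative test at a single point. For coercive neo-Hookean and Ogden energies and for quasi-isometric grid energies, the assumptions follow from compactness.

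**Keywords:** gradient method, barrier functional, minimum principle, nonlinear elasticity, grid optimization.

## 1. INTRODUCTION

Many problems of elastostatics and grid generation ask for an orientation-preserving mapping $x:\Omega\to\mathbb R^d$ that minimizes
$$J(x)=\int_\Omega\varphi(\nabla x)\,d\xi .$$
The density $\varphi(A)$ blows up as $\det A\to+0$ (see [2, 3]). For continuous piecewise affine mappings on a fixed grid of $M$ simplices, $J$ becomes
$$\Phi(R)=\sum_{i=1}^M v_i\,\varphi(A_i(R)).\tag{1}$$
Here, the columns of $R\in\mathbb R^{d\times N}$ are the positions of the free nodes, $v_i>0$ is the reference volume of the $i$th cell, and $A_i(R)$ is the Jacobian matrix on that cell. The difficulty for a gradient method is that a step may cross the barrier, near which the Hessian is unbounded.

Garanzha and Kaporin [1, Theorem 4 and Section 2.2] showed that, for a *self-consistent* $\varphi$, an explicit step rule keeps the iterates feasible and drives the gradient to zero at an explicit rate. Their result covers the gradient direction and its rank-one approximations. It applies to neo-Hookean and Ogden materials and to the grid functionals of [4]. The proof passes through five lemmas and three auxiliary theorems, most of which serve to control $\varphi$ in a ball around the current Jacobian matrix.

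Related results are known in general optimization. Step rules based on smoothness over the initial level set go back to Goldstein [5] and Armijo [6]. The classical argument follows the descent ray until it first leaves the level set and applies Taylor's formula up to that point. Hessian bounds in terms of the function value appear in [7, 8]. The closest modern result is [8, Theorem 3.1], which concerns functions finite on the whole space and has different constants. Its proof bounds the gradient, then the function on a ball, then the Hessian on that ball, and finally applies the usual descent inequality.

We prove the theorem of [1] without a ball, a preliminary gradient bound, a Taylor remainder estimate, or an exit time. We subtract a parabola from the functional along the step and examine a minimum point of the difference. Such a point is automatically feasible and has low energy, so the Hessian bound holds there and forces it to be the end of the step. Since only a pointwise Hessian bound is used, the model energies require no derivative estimates.

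The whole argument consists of Lemmas 1 and 2 and the summation in Theorem 1. Comparison with a parabola is a standard device from proofs of maximum principles (see [9]), and the summation is essentially that of [1]. The classical exit argument could also be adapted to prove Lemma 2. Relative to that adaptation, the saving is modest: one sign check replaces the Taylor estimate and the estimate of the exit time. Relative to [1] and [8], all the neighborhood estimates disappear.

## 2. THE CELL ENERGY AND THE GRID FUNCTIONAL

We write $(X,Y)=\operatorname{tr}Y^TX$ and $\|X\|=(X,X)^{1/2}$. The spectral norm is denoted by $\|\cdot\|_2$.

### 2.1. Model Energies

Let $\Delta=\det A$. Each function below is set to $+\infty$ for $\Delta\le0$.

Ogden materials, which include the neo-Hookean and Mooney–Rivlin ones (see [3]), have the energy
$$\varphi(A)=\sum_j a_j\operatorname{tr}(A^TA)^{\gamma_j/2}+\sum_j b_j\operatorname{tr}\big((\operatorname{cof}A)^T\operatorname{cof}A\big)^{\delta_j/2}+\Gamma(\Delta).\tag{2}$$
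The sums are finite, the first is nonempty, $a_j,\gamma_j,\delta_j>0$, and $b_j\ge0$. The function $\Gamma\in C^2(0,\infty)$ tends to $+\infty$ as $\Delta\to+0$. As in [1], the energy is taken to be coercive, i.e., $\varphi(A)\to+\infty$ as $\|A\|\to\infty$. This is automatic if $\Gamma(\Delta)\ge-\mathrm{const}\cdot(1+\log(1+\Delta))$, because $\Delta\le\|A\|_2^d$ and the first sum is at least $a_1\|A\|_2^{\gamma_1}$. A constant is added to $\Gamma$, if necessary, to make $\varphi\ge0$.

The distortion measures of [4] are
$$\varphi(A)=\frac\theta2\Big(\frac\Delta{\mu^d}+\frac{\mu^d}\Delta\Big)+(1-\theta)\frac{(\|A\|^2/d)^{d/2}}\Delta,\qquad 0<\theta<1,\quad\mu>0,\tag{3}$$
and, with $\varphi$ given by (3),
$$\varphi_\varepsilon(A)=\frac{(1-\varepsilon)\varphi(A)}{1-\varepsilon\varphi(A)},\qquad 0<\varepsilon<1.\tag{4}$$
Function (4) is set to $+\infty$ where $\varphi\ge1/\varepsilon$.

### 2.2. Assumptions on the Cell Energy

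Throughout, $\varphi:\mathbb R^{d\times d}\to[0,+\infty]$, the *feasible set* $U=\{\varphi<\infty\}$ is open, and $\varphi\in C^2(U)$. We use two properties.

**Property 1** (barrier). The sets $U_s=\{A:\varphi(A)\le s\}$, $0\le s<\infty$, are closed; i.e., $\varphi$ is lower semicontinuous.

**Property 2.** There is a nondecreasing function $\omega:[0,\infty)\to(0,\infty)$ such that
$$\nabla^2\varphi(A)[C,C]\le\omega(\varphi(A))\,\|C\|^2\qquad\text{for all }A\in U,\ C\in\mathbb R^{d\times d}.$$

The self-consistency condition [1, Property 3] asks for more. For a positive nondecreasing $\omega$ and every $A\in U$, it requires that
$$\|C\|\le1/\omega(\varphi(A))\quad\Longrightarrow\quad A+C\in U\ \text{ and }\ \|\nabla^2\varphi(A+C)\|_2\le\omega(\varphi(A)).\tag{5}$$
It also includes a bound on $\nabla\varphi(A+C)$, which we do not need.

### 2.3. Sufficient Conditions for Properties 1 and 2

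**Lemma 1.** *Properties 1 and 2 hold in each of the following cases:*

(a) *condition (5) is satisfied, in which case the same $\omega$ can be used;*

(b) *all the sets $U_s$ are compact.*

**Proof.** (a) Setting $C=0$ in (5) gives Property 2. A limit $A$ of points of $U_s$ lies within distance $1/\omega(s)$ of one of them, so $A\in U$. By continuity, $\varphi(A)\le s$.

(b) Compact sets are closed, and we can take $\omega(s)=1+\max_{U_s}\|\nabla^2\varphi\|_2$, where the maximum over the empty set is zero. ∎

Case (b) covers all the model energies.

* Suppose that $\varphi$ is $C^2$ on $U=\{\Delta>0\}$ and tends to $+\infty$ both as $\Delta\to+0$ and as $\|A\|\to\infty$. Then $U_s$ is closed and bounded. This includes the class treated in [1, Theorem 1]. It also includes (2), since powers of a positive definite matrix depend analytically on that matrix.
* If function (3) is at most $s$, its first term confines $\Delta$ to a compact subinterval of $(0,\infty)$. Its second term then bounds $\|A\|$.
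* For (4), we have $\{\varphi_\varepsilon\le s\}=\{\varphi\le s/(1-\varepsilon+\varepsilon s)\}$. In the same way, compactness is inherited by the compositions $\Theta(\varphi)$ with an increasing barrier $\Theta$ considered in [1, Theorem 2].

**Remark 1.** An explicit $\omega$ requires only a pointwise bound. For example, let $\varphi(A)=(\|A\|^2-d)/2-\log\Delta$. This is the sum of the nonnegative terms $(\sigma^2-1)/2-\log\sigma$ over the singular values $\sigma$ of $A$, so $\|A^{-1}\|_2\le e^{\varphi(A)+1/2}$. Since $\nabla^2\varphi(A)[C,C]=\|C\|^2+\operatorname{tr}\big((A^{-1}C)^2\big)$, we can take $\omega(s)=1+e^{2s+1}$.

### 2.4. Decrease of the Grid Functional

On a cell with vertices $r_1,\dots,r_{d+1}$, the Jacobian matrix is $[r_2-r_1,\dots,r_{d+1}-r_1]\,T_i$, where $T_i$ is a fixed nonsingular matrix. Hence, $A_i(R+S)=A_i(R)+D_iS$ with a linear map $D_i$. Put $v=\min_iv_i$, and fix any $c>0$ such that
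$$\sum_{i=1}^Mv_i\|D_iS\|^2\le c^2\|S\|^2\qquad\text{for all }S\in\mathbb R^{d\times N}.\tag{6}$$

**Remark 2.** The constant $c$ plays the role of $c_0$ in [1]. There, $c_0$ is defined by (6) without the weights $v_i$, which are also omitted in the proof of [1, Theorem 3]. If all $v_i\le1$, we can take $c=c_0$. In general, the weights must be absorbed into the constant. Otherwise, multiplying them by a large factor would enlarge the Hessian of $\Phi$ without shortening the step near a nondegenerate minimizer, and that step would increase $\Phi$.

**Lemma 2.** *Assume Properties 1 and 2. Let $\Phi(R)<\infty$, $L=c^2\omega(\Phi(R)/v)$, and $\eta=-(\nabla\Phi(R),S)$. If $L\|S\|^2\le\eta$, then*
$$\Phi(R+S)\le\Phi(R)-\eta/2 .$$

**Proof.** We may assume that $S\ne0$, so $\eta>0$. Fix $\lambda\in(1/2,1)$. The lower semicontinuous function
$$u(t)=\Phi(R+tS)+\eta\,(t-\lambda t^2)$$
attains its minimum over $[0,1]$ at some point $\tau$. Since $\tau-\lambda\tau^2\ge0$, we have
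$$\Phi(R+\tau S)\le u(\tau)\le u(0)=\Phi(R).$$
Every cell of $R+\tau S$ therefore has $\varphi\le\Phi(R)/v$. Thus, $u$ is $C^2$ near $\tau$, and Property 2 and (6) give
$$u''(\tau)\le L\|S\|^2-2\lambda\eta\le(1-2\lambda)\eta<0 .$$

Suppose that $\tau<1$. Then $u'(\tau)=0$, by minimality if $\tau>0$ and by the definition of $\eta$ if $\tau=0$. This makes $\tau$ a strict local maximum, which is a contradiction.

Hence, $\tau=1$, and $u(1)\le u(0)$ reads $\Phi(R+S)\le\Phi(R)-(1-\lambda)\eta$. Let $\lambda\to1/2$. ∎

## 3. THE DESCENT ITERATION

### 3.1. The Convergence Theorem

Write $g_k=\nabla\Phi(R^k)$ and $\omega_k=\omega(\Phi(R^k)/v)$. Fix $\kappa\ge1$, and consider the process
$$R^{k+1}=R^k-\alpha_kG_k,\qquad\alpha_k=\frac1{c\,\omega_k\max(c\kappa,\|g_k\|)},\tag{7}$$
where the directions satisfy
$$(G_k,g_k)\ge\|G_k\|^2,\qquad(G_k,g_k)\ge\|g_k\|^2/\kappa.\tag{8}$$
For $G_k=g_k$ and $\kappa=1$, this is the method (53), (54) of [1].

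**Theorem 1.** *Assume Properties 1 and 2; in particular, $\varphi$ may be any self-consistent function or any of the energies (2)–(4). Let $\Phi(R^0)<\infty$ and $K=2\omega_0\Phi(R^0)$. Then process (7), (8) is well defined, and the following assertions hold:*

(i) $\Phi(R^{k+1})\le\Phi(R^k)\le\Phi(R^0)$ *for all $k$, so all the iterates are feasible;*

(ii) $\|g_k\|\to0$, *and* $\alpha_k\ge1/\big(c^2\kappa\,\omega_0\max(1,K)\big)$ *for all $k$;*

(iii) *if $k+1\ge K$, then*
$$\min_{0\le l\le k}\|g_l\|^2\le\frac{2c^2\kappa^2\,\Phi(R^0)\,\omega(\Phi(R^0)/v)}{k+1}.$$

**Proof.** Let $R^k$ be feasible, and put $x_k=\|g_k\|/(c\kappa)$. Since $c^2\omega_k\alpha_k\le1$, the first inequality in (8) shows that Lemma 2 applies to $S=-\alpha_kG_k$. Using the second inequality, we get
$$\Phi(R^k)-\Phi(R^{k+1})\ge\frac{\alpha_k}2(G_k,g_k)\ge\frac{\alpha_k\|g_k\|^2}{2\kappa}=\frac{\min(x_k,x_k^2)}{2\omega_k}.\tag{9}$$
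Assertion (i) follows by induction, and so $\omega_k\le\omega_0$. Summing (9) and using $\Phi\ge0$, we obtain
$$\sum_{k=0}^\infty\min(x_k,x_k^2)\le K .$$
Hence, $x_k\to0$ and $x_k\le\max(1,K)$, which gives (ii).

If $k+1\ge K$, one of the first $k+1$ terms of the series is at most $K/(k+1)\le1$. That term equals $x_l^2$, which gives (iii). ∎

For $\kappa=1$, this is Theorem 4 of [1], including its threshold (57) and its estimate (58).

### 3.2. Rank-One and Preconditioned Directions

Let $G_k$ be obtained from $g_k$ by keeping only its longest row or only the leading term of its singular value decomposition. Then $(G_k,g_k)=\|G_k\|^2\ge\|g_k\|^2/d$, which is condition (62) of [1]. Thus, (8) holds with $\kappa=d$, and (7) is the method (64), (65) of [1]. Theorem 1 yields the result stated there, with $cd$ in place of $c$.

As in [1], the assumptions can be weakened for these directions. If $S$ has rank one, then every $D_iS$ has rank at most one, and Lemma 2 examines $\varphi$ only on the lines $A_i(R)+tD_iS$. Properties 1 and 2 are therefore needed only along lines with rank-one directions. If (5) is assumed only for $\operatorname{rank}C\le1$, the proof of Lemma 1(a), applied on such a line, supplies them.

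More generally, let $G_k=B_kg_k$ with a symmetric preconditioner $0\preceq B_k\preceq I$. The first inequality in (8) then always holds. The second holds, for instance, if $B_k\succeq\kappa^{-1}I$.

**Remark 3.** The proof of (9) uses only $\alpha_k\le1/(c^2\omega_k)$ in its first two inequalities. Hence, the constant step $\alpha_k=1/(c^2\omega_0)$, which is never shorter than the initial step in (7), is also admissible. The same induction and summation give (i) and $\sum_k\|g_k\|^2\le c^2\kappa K$. For this step, (iii) holds for every $k$, with $\kappa$ in place of $\kappa^2$.

### 3.3. Convergence of the Nodes

The convergence proved in [1] is that of the gradient to zero, and its proof is complete at this point. Under additional assumptions, the nodes themselves converge. The following supplement uses the argument of Absil, Mahony, and Andrews [10].

We need the Łojasiewicz inequality [11]: if $\Phi$ is real analytic near $R^*$, then there are $\rho,m>0$ and $\beta\in(0,1)$ such that
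$$\|\nabla\Phi(R)\|\ge m\,|\Phi(R)-\Phi(R^*)|^{1-\beta}\qquad\text{for }\|R-R^*\|<\rho .$$

**Theorem 2.** *In the setting of Theorem 1, suppose that the sets $U_s$ are compact, the grid is connected, and at least one node is fixed. Then $\{R^k\}$ is bounded, and its limit points are feasible and stationary. If, in addition, $\varphi$ is real analytic on $U$, then $R^k$ converges. Analyticity holds for (3) and (4), and for (2) when $\Gamma$ is analytic.*

**Proof.** All the matrices $A_i(R^k)$ lie in the compact set $U_{\Phi(R^0)/v}$. The edges, and hence the nodes, are therefore bounded, and every limit point $R^*$ is feasible. By Theorem 1, $\nabla\Phi(R^*)=0$, and $e_k=\Phi(R^k)-\Phi(R^*)$ decreases to zero.

Now let $\varphi$ be analytic. If some $e_k$ vanishes, then (8) and (9) show that the sequence is constant from that index on. Otherwise, note that (8) gives $(G_k,g_k)\ge\|G_k\|\|g_k\|/\sqrt\kappa$. Whenever $\|R^k-R^*\|<\rho$, the concavity of $e\mapsto e^\beta$, inequality (9), and the Łojasiewicz inequality imply that
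$$e_k^\beta-e_{k+1}^\beta\ge\beta e_k^{\beta-1}(e_k-e_{k+1})\ge\frac{\beta m}{2\sqrt\kappa}\,\|R^{k+1}-R^k\|.$$
Choose $j$ such that $\|R^j-R^*\|+2\sqrt\kappa\,e_j^\beta/(\beta m)<\rho$. Summing the last inequality shows, by induction, that all later iterates stay within distance $\rho$ of $R^*$ and that $\sum_{k\ge j}\|R^{k+1}-R^k\|<\infty$. ∎
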